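# Laplacian Eigenvectors Are Optimal Linear Encodings of Shortest-Path Distance on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors are a standard positional encoding, often justified as a proxy for shortest-path geometry. We prove that on random $r$-regular graphs no linear encoding is asymptotically a better proxy. For every dimension $M$ up to an explicit threshold of order $n/\log^3 n$, including $M=1$, the first $M$ Laplacian eigenvectors explain a $1-o(1)$ fraction of the distance variance explained by the best $M$ graph-dependent node features. The threshold is sharp. The result follows from an operator-norm theorem: the centered distance matrix differs from an explicit Laplacian filter by $o(\sqrt n\log n)$. This also determines the extreme eigenvalues of the distance matrix. For cubic graphs the least one is about $-2.52\sqrt n\log_2 n$.

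## 1 Introduction

Graph networks usually receive positional information either as shortest-path distances (Li et al., 2020; Ying et al., 2021) or as Laplacian eigenvectors (Dwivedi et al., 2023). Anonymous (n.d.) connects the two through a task for graph neural processes: predict the distance function of a hidden source on a random regular graph from spectral coordinates.

That work links distance to diffusion geometry within a tree-like window of radius below $\frac12\log_{r-1}n$. Only a vanishing fraction of pairs lie in this window. Typical pairs are twice as far apart, several paths compete to join them, and their distance is a nonlinear function of walk counts. The linkage therefore leaves the main design question open: *among all node features that can be computed from the graph, are low-frequency Laplacian eigenvectors the right ones for representing distances?*

We show that for linear decoders they are. The main difficulty is to exclude even a single better feature. This requires controlling the nonlinear part of the distance matrix in operator norm, and losing a factor of order $\log n$ would make the estimate useless.

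Our contributions are:

1. We approximate the full distance matrix in operator norm by a Laplacian filter (Theorem 2).
2. We prove that Laplacian encodings are asymptotically optimal up to a sharp dimension threshold (Theorem 3).
3. We determine the extreme eigenvalues of the distance matrix, and show that the leading Isomap coordinates lie in the lowest Laplacian band (Corollary 4).

## 2 Literature Review

### 2.1 Distance and Spectral Encodings

Isomap (Tenenbaum et al., 2000) diagonalizes squared distances, while Laplacian eigenmaps (Belkin and Niyogi, 2003) diagonalize a local operator. Bogomolny et al. (2003) study distance matrices of points on manifolds. For random regular graphs, Yan et al. (2026a,b) analyze when hybrid distance and spectral codes separate nodes. We ask instead how well a code represents the metric.

### 2.2 Distances and Spectra of Random Graphs

The diameter (Bollobás and Fernandez de la Vega, 1982) and the law of a typical distance (van der Hofstad et al., 2005) are known. So is the edge of the adjacency spectrum (Friedman, 2008; Huang and Yau, 2024; Huang et al., 2024).

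The closest results concern distance-$\ell$ matrices and graph powers (Massoulié, 2014; Stephan and Massoulié, 2019; Abbe et al., 2020; Abbe and Ralli, 2020). They take $\ell$ at most a small multiple of $\log n$, where distance indicators are close to path counts. Our Lemma 6 follows that approach. The distance matrix is dominated by $\ell=\log_{r-1}n+O(1)$, where this approximation fails. We know of no earlier determination of its extreme nontrivial eigenvalues.

### 2.3 Methods

Separating a linear term from a nonlinear remainder is standard for kernel matrices of independent vectors (Cheng and Singer, 2013; Fan and Montanari, 2019). We use the Poisson Stein equation of Chen (1975), and exchangeable pairs in the manner of Chatterjee (2007) and Mackey et al. (2014).

## 3 Preliminaries

### 3.1 Problem Setup and Notation

Fix $r\ge3$ and let $G$ be a uniform simple $r$-regular graph on $n$ vertices. Put $q=r-1$ and $L=\log_q n$. Let $A$ be the adjacency matrix, $D$ the distance matrix, $J$ the all-ones matrix, and $P=I-J/n$.

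A uniform source $v_0$ defines the target $f=D(\cdot,v_0)$. An *$M$-dimensional encoding* is a subspace $W\subset\mathbf 1^\perp$ of dimension $M$, chosen with full knowledge of $G$. A linear decoder predicts $f$ by its average over sources, plus a constant and an element of $W$, both of which may depend on $v_0$. Access to $W$ lowers the optimal expected squared error by
$$\mathcal E(W)=n^{-1}\|P_W\,PDP\|_F^2,$$
where $P_W$ is the projection onto $W$. Let $\mathcal E_M^*$ be the maximum over $W$. Let $W_M$ be the span of the first $M$ nonconstant eigenvectors of the Laplacian $I-A/r$.

### 3.2 Distances and Walk Counts

Let $A_k$ count non-backtracking walks of length $k$. It is a polynomial in $A$. Its average entry is $\nu_k=rq^{k-1}/n$ for $k\geq 1$, and $\nu_0=1/n$. Define
$$\bar A_k=A_k-\nu_kJ,\qquad N_\ell=\sum_{k\le\ell}A_k,\qquad \mu_\ell=\sum_{k\le \ell}\nu_k,\qquad \bar N_\ell=N_\ell-\mu_\ell J,\qquad p_\ell=e^{-\mu_\ell}.$$
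Let $Z_\ell(u,v)=\mathbf 1\{D(u,v)>\ell\}$ and $B_\ell=J-Z_\ell$.

For a suitable integer $C$, the diameter is at most $\ell_*=\lceil L+\log_qL\rceil+C$ with high probability (Bollobás and Fernandez de la Vega, 1982). In that case $D=\sum_{\ell\le\ell_*}Z_\ell$. Define the remainders and the filter by
$$R_\ell=Z_\ell-p_\ell J+p_\ell\bar N_\ell,\qquad \mathcal F=\sum_{\ell\le\ell_*}p_\ell\bar N_\ell .$$
The matrix $\mathcal F$ is diagonal in any Laplacian eigenbasis.

## 4 Theoretical Analysis

### 4.1 Regime and Technical Ingredients

Throughout, $r$ is fixed and $n\to\infty$. Set
$$\beta_\ell=(\log L)^{2/3}+(L-\ell)_+^{1/3}+\mu_\ell^{2/3}.$$

**Proposition 1.** *There is an event $\mathcal G$ of probability $1-o(1)$ such that, for all $\ell\le\ell_*$,*
$$\mathbb E\big[\|PR_\ell P\|^2\mid\mathcal G\big]^{1/2}\le C\,q^{\ell/2}L/\beta_\ell .$$
*On $\mathcal G$, also $\|R_\ell\|\le Cq^{\ell/2}$ for $\ell\le0.6L$.*

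The proof has three main steps.

- We write $R_\ell-e^{-\nu_\ell}R_{\ell-1}$ as a divergence for random edge switchings that cut a geodesic near its middle. Averaging over $L^{0.9}$ cutting positions reduces the variance.
- A semidefinite comparison reduces that variance to correlations between nearby vertices.
- We compare a graph with its switching through their union. Only the effect of adding random edges then has to be estimated.

### 4.2 Main Theoretical Results

All proofs are in Appendix C.

**Theorem 2.** $\ \|PDP+\mathcal F\|=O_{\mathbb P}\big(\sqrt n\,L\,(\log L)^{-1/6}\big).$

Let $\operatorname{sinc}s=\sin s/s$ and $\varsigma=-\min\operatorname{sinc}=0.2172\ldots$. Put
$$\kappa_n=\frac{1+q^{-1/2}}{\sqrt n}\sum_{\ell\ge0}q^{\ell/2}p_\ell,\qquad \kappa_n'=\frac{1-q^{-1/2}}{\sqrt n}\sum_{\ell\ge0}(-1)^\ell q^{\ell/2}p_\ell .$$
Then $\kappa_n\asymp1$ and $|\kappa_n'|/\kappa_n\le(\sqrt q-1)/(\sqrt q+1)$. Let $s_n\in(0,\pi)$ solve $\operatorname{sinc}s_n=\max\{\varsigma,|\kappa_n'|/\kappa_n\}$, and set
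$$M_n=\frac{2rq\,s_n^3}{3\pi(r-2)^2}\cdot\frac n{L^3}.$$
For $r=3$, $\kappa_n\approx2.52$ and $M_n\approx21.2\,n/L^3$.

**Theorem 3.**

*(i) In probability, $\min_{1\le M\le M_n}\mathcal E(W_M)/\mathcal E_M^*\to1$.*

*(ii) If $1\le M=o(n/L^3)$, then $\mathcal E_M^*=(1+o_{\mathbb P}(1))\,\kappa_n^2ML^2$.*

*(iii) For every fixed $t>1$ there is $\delta>0$ such that, at $M=\lceil tM_n\rceil$, with high probability $\mathcal E(W_M)\le(1-\delta)\mathcal E^*_M$.*

**Corollary 4.**

*(i) The least and the second largest eigenvalues of $D$ are*
$$-(\kappa_n+o_{\mathbb P}(1))\sqrt nL\qquad\text{and}\qquad(\max\{\varsigma\kappa_n,-\kappa_n'\}+o_{\mathbb P}(1))\sqrt nL .$$

*(ii) Let $M=o(n/L^3)$ and fix $\delta>0$. Every unit vector in the span of the top $M$ eigenvectors of the Isomap matrix $-\frac12P(D\circ D)P$ is within $o_{\mathbb P}(1)$ of $W_{\lceil\delta n/L^3\rceil}$.*

*(iii) If $\ell\to\infty$ and $\ell\le L+O(1)$, the $\ell$-th graph power satisfies*
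$$\|PB_\ell P\|=(1+o_{\mathbb P}(1))\,p_\ell(1+q^{-1/2})\,\ell q^{\ell/2}.$$

## Limitations

**Decoders.** Optimality concerns linear decoders and squared error. The total variance is of order $n$, so by Theorem 3(ii) even the best low-dimensional encoding explains little of it.

**Rates.** The error term decays slowly. We expect $O(\sqrt n)$ in Theorem 2 but do not prove it. We report no experiments.

## References

E. Abbe, E. Boix-Adserà, P. Ralli, and C. Sandon. 2020. Graph powering and spectral robustness. *SIAM J. Math. Data Sci.*, 2.

E. Abbe and P. Ralli. 2020. An Alon–Boppana theorem for powered graphs and generalized Ramanujan graphs. Preprint.

Anonymous. n.d. Resolving node identifiability in graph neural processes via Laplacian spectral encodings. ACL submission.

M. Belkin and P. Niyogi. 2003. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.*, 15.

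E. Bogomolny, O. Bohigas, and C. Schmit. 2003. Spectral properties of distance matrices. arXiv:nlin/0301044.

B. Bollobás and W. Fernandez de la Vega. 1982. The diameter of random regular graphs. *Combinatorica*, 2.

A. Broder and E. Shamir. 1987. On the second eigenvalue of random regular graphs. In *FOCS*.

S. Chatterjee. 2007. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 138.

L. H. Y. Chen. 1975. Poisson approximation for dependent trials. *Ann. Probab.*, 3.

X. Cheng and A. Singer. 2013. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2.

P. Diaconis and S. Holmes. 2002. Random walks on trees and matchings. *Electron. J. Probab.*, 7.

V. P. Dwivedi et al. 2023. Benchmarking graph neural networks. *JMLR*, 24.

Z. Fan and A. Montanari. 2019. The spectral norm of random inner-product kernel matrices. *Probab. Theory Relat. Fields*, 173.

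J. Friedman. 2008. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 195.

R. van der Hofstad, G. Hooghiemstra, and P. Van Mieghem. 2005. Distances in random graphs with finite variance degrees. *Random Struct. Algorithms*, 27.

J. Huang, T. McKenzie, and H.-T. Yau. 2024. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.

J. Huang and H.-T. Yau. 2024. Spectrum of random $d$-regular graphs up to the edge. *Comm. Pure Appl. Math.*, 77.

P. Li, Y. Wang, H. Wang, and J. Leskovec. 2020. Distance encoding: Design provably more powerful neural networks for graph representation learning. In *NeurIPS*.

L. Mackey, M. Jordan, R. Chen, B. Farrell, and J. Tropp. 2014. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 42.

L. Massoulié. 2014. Community detection thresholds and the weak Ramanujan property. In *STOC*.

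L. Stephan and L. Massoulié. 2019. Robustness of spectral methods for community detection. In *COLT*.

J. Tenenbaum, V. de Silva, and J. Langford. 2000. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290.

Z. Yan et al. 2026a. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.

Z. Yan et al. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.

C. Ying et al. 2021. Do transformers really perform bad for graph representation? In *NeurIPS*.

## A Relation to Constant-Shot Identification

Anonymous (n.d.) also claims that Laplacian encodings identify $v_0$ from constantly many observed distances. This cannot hold as stated. Given $G$ and $k$ context nodes, the observations take at most $(\operatorname{diam}G+1)^k$ values. Every rule therefore succeeds with probability at most $(\operatorname{diam}G+1)^k/n$, whatever function of $G$ it is given. We take the task and the idea of a distance–spectral linkage from that paper, and use none of its results.

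## B Supplementary Background

### B.1 Conventions

Constants $c,C>0$, and those implicit in $\lesssim$, depend only on $r$. *Walks* are non-backtracking. For matrices, $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\circ$ is the entrywise product. We use three standard facts.

- If $|X|\le Y$, then $\|X\|\le\|Y\|$.
- $\|X\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum.
- If $X,Y\succeq0$, then $X\circ Y\succeq0$ and $\|X\circ Y\|\le\|X\|\max_uY_{uu}$.

We realize $G$ as a uniform pairing of $rn$ half-edges conditioned to be simple. This conditioning has probability bounded below. A half-edge $h$ has vertex $x_h$, partner $\bar h$ and edge $e_h$. In an exploration, a *collision* is a pairing that reaches an already visited vertex.

### B.2 Good Graphs

Fix a small $c_0>0$. Let $\mathcal G$ be the set of simple pairings with the following properties.

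**(G1)** Every ball of radius $c_0L/4$ contains at most one cycle.

**(G2)** Every ball of radius $t\le0.8L$ has cycle rank $\lesssim L+q^{2t}/n$, and $\lesssim1$ if $t\le0.45L$. For $k\le0.9L$ there are $\lesssim k(L+q^k)$ cycles of length $k$.

**(G3)** Every nontrivial eigenvalue of $A$ is within $n^{-1/2}$ of its Kesten–McKay quantile.

**(G4)** $|\bar A_k(x,y)|\le2+q^{k/2}n^{-c}$ for all $x,y$ and $k\le3L$.

**(G5)** The sampling estimate in the proof of Lemma 8 holds.

A first-moment count shows that (G1) fails with probability at most $n^{-1/2}$. We claim that
$$\Pr(\text{(G1) holds but }G\notin\mathcal G)\lesssim n^{-10}.\tag{1}$$

For (G2), the cycle rank is dominated by $\mathrm{Bin}(Cq^t,Cq^t/n)$. The probability of $j$ disjoint $k$-cycles is at most $(Cq^k)^j/j!$, which we apply with $j$ a large multiple of $L+q^k$. By the rank bound, each $k$-cycle meets $O(k)$ others.

For (G3) and (G4) we use two published results. They apply to graphs satisfying (G1) in which at most $n^{c_0}$ of those balls contain a cycle, a condition implied by (G2). Outside probability $O(n^{-10})$, such graphs satisfy:

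- (G3), by Huang et al. (2024, Theorem 1.1 and the remark following it).
- The local law of Huang and Yau (2024, Theorem 4.2). For bounded $z$ with $\operatorname{Im}z\ge n^{-c}$, the entry $(A-z)^{-1}_{xy}$ is within $n^{-c}$ of the same entry for the infinite regular graph obtained by attaching trees to the $c'L$-neighborhood of $\{x,y\}$. Here $c'$ is a small constant, $c'<c_0/16$.

Each component of that infinite graph has at most one cycle. Its spectrum thus lies in $[-2\sqrt q,2\sqrt q]$, and it has at most two $x$–$y$ walks of each length. Integrate the local law against the polynomial defining $q^{-k/2}A_k$, on a contour at distance $L^{-2}$ from this interval. The polynomial is $O(L)$ there, and the part with $|\operatorname{Im}z|<n^{-c}$ contributes $O(L^3n^{-c})$. This gives (G4).

From now on $G\in\mathcal G$, and $\mathbb E$ is the uniform expectation on $\mathcal G$. Expectation bounds for nonnegative variables transfer from the unconditioned pairing at a constant cost.

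### B.3 Walk Estimates

Write a nontrivial eigenvalue of $A$ as $2\sqrt q\cos\theta$, and put $U_k=\sin((k+1)\theta)/\sin\theta$. The corresponding eigenvalues of $\bar A_k$ (for $k\geq1$) and $\bar N_k$ are
$$q^{k/2}(U_k-U_{k-2}/q)\qquad\text{and}\qquad q^{k/2}U_k+q^{(k-1)/2}U_{k-1}.\tag{2}$$
By (G3), both matrices have norm $\lesssim(k+1)q^{k/2}$ for $k\le3L$.

Cancelling backtracks gives $A_iA_j=\sum_{k=|i-j|}^{i+j}c_{ijk}A_k$ with $0\le c_{ijk}\lesssim q^{(i+j-k)/2}$. With (G4), for $i,j\le\ell_*$,
$$q^{-(i+j)/2}(A_iA_j)(x,y)\lesssim q^{-\max\{D(x,y),|i-j|\}/2}+n^{-c}+q^{(i+j)/2}/n.\tag{3}$$

Let $g(u)$ be the length of the shortest nonempty closed walk at $u$, and put $\varepsilon_u=q^{-g(u)/2}+n^{-c}$. By (G2),
$$\#\{u:g(u)\le k\}\lesssim L^3q^k\quad(k\le0.9L),\qquad\|\varepsilon\|_2\lesssim n^{1/2-c}.\tag{4}$$
The product formula and (G4) also give, for $t\le0.8L$,
$$\#\{\text{pairs of distinct walks from }u\text{ of length}\le t\text{ with the same end}\}\lesssim q^t\varepsilon_u.\tag{5}$$

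Let $\xi_a(u,h)$ count walks of length $a$ from $u$ to $x_h$ that do not arrive through $h$. Its columns sum to $q^a$, and
$$\xi_a(u,h)=A_a(u,x_h)-\xi_{a-1}(u,\bar h).\tag{6}$$
Hence $\|P\xi_a\|\lesssim Lq^{a/2}$. By (3), for fixed $u$ or fixed $h$,
$$\{q^{-a/2}\xi_a(u,\cdot)\}_{a\le\ell}\ \text{ and }\ \{q^{-a/2}\xi_a(\cdot,h)\}_{a\le \ell}\ \text{ have Gram matrices of norm}\lesssim1+\mu_\ell.\tag{7}$$

Finally, let $I_a(u,h)$ indicate that $u$ and $x_h$ are at distance exactly $a$ in $G-e_h$. Put $\Theta_a=\xi_a-I_a\ge0$ and $\bar I_a=I_a-q^a/n=P\xi_a-\Theta_a$.

## C Proofs for Section 4

### C.1 Walks That Are Not Unique Geodesics

**Lemma 5.** *Let $\rho\ge0$ be diagonal, with bounded entries and trace $O(w)$. For $a\le\ell_*$,*
$$\|A_a\rho^{1/2}\|^2\lesssim q^a\big(\log^2(2+w)+wq^a/n\big).$$
*If $\Omega\ge0$ has row sums $\rho$ and column sums $\rho'$, then $\|A_a\Omega A_b\|\le\|A_a\rho^{1/2}\|\,\|A_b\rho'^{1/2}\|$.*

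*Proof.* Expand $\rho^{1/2}A_a^2\rho^{1/2}$ by the product formula. The multiples of $J$ contribute $\lesssim wq^{2a}/n$. By (2) and (G4), the rest contributes
$$\lesssim q^a\sum_{k\le2a}\min\{k+1,\ w(q^{-k/2}+n^{-c})\}\lesssim q^a\log^2(2+w).$$
For the last step, treat $w\le n^{c/2}$ and $w>n^{c/2}$ separately. The second claim is Cauchy–Schwarz. ∎

Call a walk *defective* if it is not the unique geodesic between its ends. It then contains a minimal defective subwalk. Let $\Lambda^{\rm s}_k$ count walks of length $k$ containing one of length at most $\log^2L$. Let $\Lambda^{\rm l}_k$ count the other defective walks.

**Lemma 6.** *For $k\le0.6L$, $\|\Lambda_k^{\rm l}\|\lesssim L^{-2}q^{k/2}$. For $k\le\ell_*$, $\|\Lambda_k^{\rm s}\|\lesssim q^{k/2}(1+\sqrt{L\mu_k})$.*

*Proof.* Let the symmetric matrix $\Omega_s$ count minimal defective walks of length $s$. Such a walk is internally disjoint from another geodesic between its ends, so it lies on a cycle of length at most $2s$.

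Given its start $x$, the walk is determined by its last oriented edge. Its end meets an edge outside a fixed breadth-first tree from $x$. So the $x$-th row sum of $\Omega_s$ is at most a constant times the cycle rank of the radius-$s$ ball at $x$.

It suffices to bound $\sum_{i+j=k-s}A_i\Omega_sA_j$ and sum over $s$.

*Case $0.35L<s\le k\le0.6L$.* Row sums bound the norm by $CLq^{k-s}(L+q^{2s}/n)\lesssim q^{k/2}n^{-c}$.

*Case $\log^2L<s\le0.35L$ and $k\le0.6L$.* Here $\Omega_s$ has bounded row sums and total mass $\lesssim L^4q^{2s}$. Lemma 5 gives $CL^3q^{(k-s)/2}$. These two cases prove the first claim.

*Case $s\le\log^2L$.* The matrix $\Omega_s$ is supported on the set $X$ of vertices on cycles of length at most $2s$, and $|X|\lesssim s^3(L+q^{2s})$. By (G1), these cycles are at distance $\ge cL$ from each other. By (3), the vectors $q^{-i/2}A_ie_x$ with $x\in X$ and $i\le t$ have a Gram matrix of norm $\lesssim s+|X|q^t/n$. Split the sum according to which of $i,j$ is at most $k/2$. Its norm is then
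$$\lesssim q^{(k-s)/2}\sqrt s\,\big(s+|X|q^{k-s}/n\big)^{1/2}.$$
Summing over $s$ proves the second claim. ∎

Both $\Theta_k$ and $N_k-B_k$ are bounded by counts of defective walks. So both have norm $\lesssim q^{k/2}$ for $k\le0.6L$. Since
$$R_k=(N_k-B_k)-(1-p_k)\bar N_k+(1-p_k-\mu_k)J,$$
Proposition 1 follows for $\ell\le0.6L$.

### C.2 Three Moment Estimates

**Lemma 7.**

*(a) For $k\le\ell_*$, $\mathbb E\,(R_k\mathbf 1)_u^2\lesssim L^2q^{2k}/n$.*

*(b) For $a\le0.6L$, let $\delta_a(u)=1-\sum_hI_a(u,h)/(rq^a)$. Then $0\le\delta_a(u)\lesssim\varepsilon_u$ and $\mathbb E\sum_u(\delta_a(u)-Cq^a/n)_+^2\lesssim L$.*

*(c) For $1\le k\le3L$, $\mathbb E\operatorname{Tr}A_k\lesssim q^k$.*

*Proof.* We compute expectations in the unconditioned pairing.

(a) Explore from $u$ by levels. At level $i$, let $ny_i$ vertices be undiscovered and $m=rnx_i$ half-edges be unpaired. Of these half-edges, $s\le rq^i$ lie at discovered vertices. The conditional mean of $(x_{i+1},y_{i+1})$ is
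$$\big(y_i^2/x_i,\ y_i(y_i/x_i)^r\big)+O\big(s/(mn)\big).$$

A random switching of the remaining pairing changes $n(x_{i+1},y_{i+1})$ by $O(1)$. It does so only if it creates or destroys a collision at this level, which has probability $\lesssim s^2/m^2$. The switching chain has spectral gap $\gtrsim1/m$ (Diaconis and Holmes, 2002). So the conditional variance of $n(x_{i+1},y_{i+1})$ is $\lesssim s^2/m\lesssim q^{2i}/n$.

The $j$-th iterate of the deterministic map has second coordinate $y(y/x)^{r(q^j-1)/(q-1)}$. This is $Cq^j$-Lipschitz on $\{0\le y\le x\}$. Telescoping from $(x_0,y_0)=(1,1-1/n)$ gives
$$\|y_k-(1-1/n)^{n\mu_k}\|_2\lesssim Lq^kn^{-3/2}.$$
Since $(R_k\mathbf 1)_u=n(y_k-p_k)$, part (a) follows.

(b) The first bound follows from (5). For the second, a collision at level $i$ adds $O(q^{-i})$ to an upper bound for $\delta_a(u)$. That level has at most $rq^i$ trials, each of conditional probability $O(q^i/n)$. So $\delta_a(u)$ is dominated by an independent sum with mean $O(q^a/n)$ and variance $O(L/n)$.

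(c) We follow Broder and Shamir (1987) and expose a random walk from $u$. Two collisions have probability $O(k^4/n^2)$. A closed walk with one collision follows a stem of length $t$, winds $j\ge1$ times around a cycle of length $s=(k-2t)/j$, and returns. This has probability $\lesssim n^{-1}q^{-t-(j-1)s}$. The sum over $t$ and $j$ is $O(1/n)$. ∎

### C.3 Masks and Their Gram Matrices

Fix $0.6L<\ell\le\ell_*$. Write $\mu,\nu,p,\beta$ for $\mu_\ell,\nu_\ell,p_\ell,\beta_\ell$, and put $\sigma=\exp(-\mu-(L-\ell)_+)$. Since $\mu\lesssim L$, a term $n^{-c}$ can be absorbed into a small power of $\sigma$.

A *layer* is an integer $a\in[\ell/2-L^{0.9},\ell/2]$. Put $b=\ell-1-a$, so that $q^a$ and $q^b$ are $q^{\ell/2}n^{o(1)}$. Define
$$\Pi(u,v)=\sum_hI_a(u,h)I_b(v,\bar h).$$
When $D(u,v)\ge\ell$, this counts the distinct edges in position $a+1$ on $u$–$v$ paths of length $\ell$.

Let $\chi(k)=\int_0^1s^ke^{-\nu s}ds$. Then $\chi(k)\le\min\{1/(k+1),1/\nu\}$ and
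$$k\chi(k-1)-\nu\chi(k)=e^{-\nu}-\mathbf 1\{k=0\}.\tag{8}$$
We use three bounded functions $\varphi$:
$$\mathbf 1\{k=0\},\qquad\chi(k),\qquad\psi(k)=k\big[\chi(k)-\tfrac q{q-1}\chi(k-1)\big].$$
A *mask* is one of the matrices
$$\Phi=Z_{\ell-1}\circ\varphi(\Pi)-p_{\ell-1}\,\mathbb E\varphi(\mathrm{Poisson}(\nu))\,J$$
or its transpose. The first choice gives $Z_\ell-pJ$. The second gives
$$Q=Z_{\ell-1}\circ\chi(\Pi)-pJ,\qquad |Q(u,v)|\lesssim1/(1+\mu).$$
A mask is $O(\mu)$ wherever $D>\ell$, so $\|\Phi\|_F^2\lesssim\mu n^2$. Put $\Gamma=\Phi\Phi^{\mathsf T}/n$.

**Lemma 8.** *For a sufficiently small $c_1>0$, and whenever $d=D(u,u')\le c_1L$:*

*(a) $\Gamma(u,u)\lesssim\sigma^c$.*

*(b) $|\Gamma(u,u')|\lesssim(1+\mu)(q^{-d/2}+\varepsilon_u)$.*

*(c) If $g(u)\ge L/10$, then $|\Gamma(u,u')-\gamma(d)|\le n^{-3c_1}$, where $\gamma$ is deterministic and $|\gamma(d)|\lesssim\sigma^cq^{-d/4}$.*

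*Proof.* **The Poisson model.** Explore the unconditioned pairing from $\{u,u'\}$ to radius $t=\ell-\lfloor L/4\rfloor$. Note that $\max(a,b)<t\le0.76L$. Call the exposed graph $\mathcal B$. For an unpaired half-edge $h$ of $\mathcal B$, let $\tau(h)$ and $\tau'(h)$ be the distances in $\mathcal B$ from $u$ and $u'$ to $x_h$.

Explore from a uniform vertex $v$ to depth $\ell-t$, stopping each branch when it reaches $\mathcal B$. Record a *contact* $(h,i)$ when a half-edge at depth $i$ is paired to $h$. Then expose the radius-$d$ ball around each contacted $x_h$.

Except with probability $O(n^{-0.2})$, $v$ is new and the contacts are the only collisions. An edge outside $\mathcal B$ on a geodesic from $u$ or $u'$ to $x_h$ must lie within distance $d$ of $x_h$, so there is then no such edge. Hence $\Phi(u,v)$ is determined by $\mathcal B$ and the contacts of *length* $\tau(h)+1+i\le\ell$. The same holds for $u'$.

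There are $O(n^{1/4})$ trials, each giving a contact with probability $O(n^{-0.24})$. So the contacts are within total variation $O(n^{-0.2})$ of a Poisson process with intensity $q^i/n$ at $(h,i)$. These estimates remain valid conditionally on $n^{1/10}$ earlier samples $v$.

Apply Azuma's inequality to this sequence of samples, and Hoeffding's inequality conditionally on $G$. Outside probability $e^{-n^c}$, the averages over all $v$ of $\Phi(u,v)$, $\Phi(u',v)$ and their product are within $n^{-1/40}$ of their Poisson expectations. Property (G5) is this statement for all $\ell$, all masks and all such $u,u'$.

**Part (a).** Take $u'=u$. By (G1), at most one collision occurs before level $c_0L/4-1$, and it leaves one of the $r$ branches at $u$ intact. By (G2), later collisions remove $o(q^t)$ boundary half-edges. So contacts of length below $\ell$ have intensity $\gtrsim\mu$, and $\Gamma(u,u)\lesssim e^{-c\mu}+n^{-c}$. Also $\Gamma(u,u)\lesssim\mu$. This proves (a).

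**Comparison with the tree.** Lift the exploration to the regular tree. By (5), the covering map is a bijection on boundary half-edges, preserving $\tau$, $\tau'$ and uniqueness of geodesics, apart from $O(q^{t+2d}\varepsilon_u)$ exceptions. These carry intensity $O(\mu q^{2d}\varepsilon_u)$. Two other contacts share their layer edge with probability $O(n^{-c})$.

Up to these errors, the Poisson model equals the tree model in which $\Pi$ is the number of contacts of length $\ell$. The tree model depends only on $d$. In it the mask has mean $O(n^{-c})$. Taking $u'=u$ shows that row $u$ of $\Phi$ has mean $O((1+\mu)\varepsilon_u)$.

**Parts (b) and (c).** The covariance of two bounded functions of a Poisson process is at most a constant times the intensity of the region on which both depend. By (3), this intensity is
$$\lesssim\sum_{j\le d}\frac{q^{\ell-t-j}}n(A_tA_{t+j})(u,u')\lesssim\mu(q^{-d/2}+n^{-c}).$$
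This proves (b). Let $\gamma(d)$ be the covariance in the tree model. The same arguments bound it by both $C\sigma^c$ and $C\mu q^{-d/2}$. Taking the geometric mean, and choosing $c_1$ small, proves (c). ∎

**Lemma 9.** *Let $X=\bar N_k$ with $k\le\ell$, or $X=\bar I_k$ with $k\le0.6L$. For every mask,*
$$\|P(\Gamma\circ XX^{\mathsf T})P\|\lesssim q^k\sigma^c\log^4L .$$

*Proof.* Let $m=\lfloor c_1L/2\rfloor$ and $\Xi=m^{-1}\sum_{i=1}^mq^{-i}A_i^2$. We first show that
$$\bar A_k^2\preceq Cq^k\,\Xi\qquad(k\le\ell_*).\tag{9}$$

Fix a nontrivial eigenvalue and put $y=\min\{L,1/|\sin\theta|\}$. By (2), the corresponding eigenvalue of $q^{-k/2}\bar A_k$ is $O(y)$. For real $\theta$, that of $q^{-i/2}A_i$ has the form $z\sin(i\theta+\phi)/\sin\theta$, with $z\ge1/2$ and $\phi$ independent of $i$. If $|\sin\theta|\ge C/m$, its mean square over $i\le m$ is $\gtrsim y^2$. Otherwise, including when $\theta$ is not real, its absolute value is $\gtrsim i$ for $i\le cm$, which gives the same bound. This proves (9).

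By (6) and weighted Cauchy–Schwarz, $\bar N_k^2$ and $P\xi_k\xi_k^{\mathsf T}P$ are also $\preceq Cq^k\Xi$. The term $\Theta_k$ in $\bar I_k$ contributes at most $C\|\Theta_k\|^2\max_u\Gamma(u,u)$. Entrywise multiplication by $\Gamma$ preserves $\preceq$, so it remains to bound $z^{\mathsf T}(\Gamma\circ\Xi)z$ for unit $z\perp\mathbf 1$.

The entries of $\Xi$ are $O(q^{-d/2})$ at distance $d$, and they vanish for $d>c_1L$. Split $z$ over three sets of vertices. Since $\Gamma\circ\Xi\succeq0$, we may bound the three diagonal blocks separately.

*Vertices with $g\ge L/10$.* The block agrees with $\sum_{d\le c_1L}\gamma'(d)A_d$ up to norm $O(n^{-c_1})$, where $|\gamma'(d)|\lesssim\sigma^cq^{-3d/4}$. The matrices $\bar A_d$ contribute $\lesssim\sigma^c$. By (4) and $z\perp\mathbf 1$, this part of $z$ has coordinate sum $O(n^{0.06})$. So the multiples of $J$ contribute $O(n^{-c})$.

*Vertices with $\log^2L\le g<L/10$.* Lemma 8(a,b) gives $|\Gamma|\lesssim\sigma^c(q^{-d/4}+L^{-2})$. The set has size $O(n^{0.11})$, so $A_d$ restricted to it has norm $\lesssim(d+1)q^{d/2}$. The sum over $d$ is $\lesssim\sigma^c$.

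*Vertices with $g<\log^2L$.* By (4) and Lemma 5, the restriction of $\Xi$ has norm $\lesssim\log^4L$. Now use Lemma 8(a). ∎

**Lemma 10.** *Every mask has $\|\Phi\|\lesssim n^{1-c}$. If $C\log L\le K\le c_1L/2$, then all but $q^{7K}n$ pairs $(h,h')$ satisfy, in every layer,*
$$\|Q\circ I_a(\cdot,h)I_b(\cdot,h')^{\mathsf T}\|\lesssim q^{\ell/2-K/8}.\tag{10}$$

*Proof.* For nonnegative vectors $\alpha,\alpha'$, put
$$\mathfrak n(\alpha,\alpha')=\|\operatorname{diag}(\alpha)^{1/2}\,\Phi\operatorname{diag}(\alpha')^{1/2}\|^2.$$
This is monotone, homogeneous and subadditive in each argument. Let $\hat A_k=A_k/(n\nu_k)$ and $S(y,y')=\mathfrak n(\hat A_Ke_y,\hat A_Ke_{y'})$. The entries of $S$ are bounded, and they sum to at most $\|\Phi\|_F^2\lesssim\mu n^2$.

Bound the operator norm by the Schatten 4-norm and use $\|P\hat A_K\|\lesssim Kq^{-K/2}$. With $\alpha=\hat A_Ke_y$, this gives
$$\frac1n\sum_{y'}S(y,y')^2\le\sum_{u,u'}\alpha_u\alpha_{u'}\Gamma(u,u')^2+CK^2q^{-K}.$$
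If $g(y)>4K$, Lemma 8(b) bounds the right side by $CL^2q^{-K}$. So the row means $s(y)$ of $S$ are at most $q^{-K/4}$ outside $q^{5K}$ vertices. The same holds for the column means $s'$.

Taking $K=\lfloor c_1L/2\rfloor$ gives $\|\Phi\|^2\le\sum_{y,y'}S(y,y')\lesssim n^{2-c}$.

For (10), use $A_a\le A_KA_{a-K}$. The square of the left side is at most $Cq^\ell(\hat A_{a-K}S\hat A_{b-K})(x_h,x_{h'})$. Moreover $S\le PSP+s\mathbf 1^{\mathsf T}+\mathbf 1s'^{\mathsf T}$, and
$$\|\hat A_{a-K}PSP\hat A_{b-K}\|_F^2\lesssim L^4q^{2K-\ell}\mu n^2\lesssim L^4q^{2K}n.$$
Apply Markov's inequality to each of the three terms at level $Cq^{-K/4}$, and sum over layers. ∎

### C.4 A Stein Identity for Switchings

Set $K=\lceil C_0(\beta+\log L)\rceil$, where the large constant $C_0$ is chosen in Section C.6. Then $q^K=n^{o(1)}$.

For $h'\notin\{h,\bar h\}$, let $G^{hh'}$ be the pairing with $hh'$ and $\bar h\bar h'$ in place of $e_h$ and $e_{h'}$. Otherwise put $G^{hh'}=G$. The map $(G,h,h')\mapsto(G^{hh'},h,\bar h)$ is an involution on nondegenerate triples.

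Call $(h,h')$ *regular* if (10) holds, the two edges are at distance more than $K$, and $g>K+1$ at their four ends. *Keep* a switching if both graphs lie in $\mathcal G$, and all eight ordered pairs describing it or its reverse are regular. Write
$$\sideset{}{'}\sum=\frac1{rn}\sum_{(h,h')\text{ kept}},\qquad w=\frac1n\#\{(h,h')\text{ not kept}\}.$$

We have $\mathbb Ew\lesssim q^{7K}$. Irregular pairs are counted by Lemma 10, (4) and the involution. Switchings that leave $\mathcal G$ are counted in reverse. If the other graph satisfies (G1), use (1). Otherwise the reverse switching must cut one of the $O(L)$ edges of a fixed witness against (G1).

For each layer, define
$$Y^G_{hh'}=Q\circ I_a(\cdot,h)I_b(\cdot,h')^{\mathsf T},\qquad \mathrm{Div}_a=\sideset{}{'}\sum\big(Y^{G^{hh'}}_{h\bar h}-Y^G_{hh'}\big).$$
Here $\bar h$ is the partner in $G$. For any matrix-valued function $\Psi$ on $\mathcal G$, the involution gives
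$$\mathbb E\langle\mathrm{Div}_a,\Psi\rangle=\mathbb E\sideset{}{'}\sum\big\langle Y^G_{hh'},\Psi(G^{hh'})-\Psi(G)\big\rangle.\tag{11}$$

We also need the following count. For each $u$,
$$\#\{(h,h'):I_a(u,h)\text{ differs in }G\text{ and }G^{hh'}\}\lesssim L^5q^a.\tag{12}$$
To see this, note that some path of length at most $a$ from $u$ to $x_h$ must use $e_{h'}$ or $\bar h\bar h'$. The first case, and the second with the edge traversed from $\bar h$ to $\bar h'$, each give $O(Lq^a)$ pairs. In the remaining case, $x_{\bar h'}$ is within distance $i$ of $u$ and $e_h$ lies on a cycle of length at most $a-i$, for some $i$. Now apply (G2). The same count holds with $b$ in place of $a$.

**Lemma 11.** *In every layer,*
$$q^{-\ell/2}\|P(\mathrm{Div}_a+R_\ell-e^{-\nu}R_{\ell-1})P\|\le\eta_a+wq^{\ell/2}n^{-1+o(1)},$$
*where $(\mathbb E\eta_a^2)^{1/2}\lesssim\sqrt{L/(1+\mu)}+K^2/(1+\mu)$.*

*Proof.* Call a matrix *negligible* if its norm is $O(q^{\ell/2}n^{-c})$.

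**Step 1: the indicators.** In $Y^{G^{hh'}}_{h\bar h}$, replace $I_a$ and $I_b$ by their values in $G$. By (12), the error from $I_a$ has row sums $O(L^6)$ and column sums $O(L^5q^a)$, so it is negligible. The error from $I_b$ is treated symmetrically.

**Step 2: the discarded pairs.** Restore all pairs $(h,h')$ in both sums. The added terms are bounded entrywise by $C(1+\mu)^{-1}A_a\Omega A_b$, where $\Omega$ has bounded row and column sums and mass $O(w)$. Lemma 5 and $\mathbb E\log^4(2+w)\lesssim K^4$ give an error of the stated size.

**Step 3: the second sum.** It now equals $\nu\operatorname{diag}(1-\delta_a)\,Q\operatorname{diag}(1-\delta_b)$. Split $\delta_a$ at $Cq^a/n$. The lower part gives a negligible error because $\|Q\|\lesssim n^{1-c}$. By Lemma 7(b), the upper part gives an error with mean squared Frobenius norm $\lesssim Ln\min\{1,\nu^2\}\lesssim Lq^\ell/(1+\mu)$. The same applies to $\delta_b$. So we may replace this sum by $\nu Q$.

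**Step 4: the first sum.** Its $(u,v)$ entry is
$$\sum_hI_a(u,h)I_b(v,\bar h)\,\operatorname{avg}_{h'}\big[Z_{\ell-1}\circ\chi(\Pi)\big]^{G^{hh'}}(u,v)\ -\ p\,\Pi(u,v).$$
Fix a contributing $h$. Suppose $u$ and $v$ are at distance less than $\ell$ in $G-e_h$. Then the bracket vanishes unless $e_{h'}$ lies on a fixed shortest path, which has probability $O(L/n)$.

Otherwise $D(u,v)=\ell$, because a path traversing $e_h$ backwards has length at least $(\ell-b)+1+(\ell-a)$. Thus $e_h$ is one of the $\Pi(u,v)$ layer edges. Discard the event that $e_{h'}$ lies on a $u$–$v$ geodesic, which has probability $O(LA_\ell(u,v)/n)$. The errors so far have entries $O(LA_\ell(u,v)^2/n)$, and are negligible by (G4) and row sums.

No $u$–$v$ path of length at most $\ell$ now uses both new edges. Indeed, exchanging them for the old edges would give a shorter path in $G$, or a geodesic through $e_{h'}$.

Next consider paths that reach $x_{\bar h}$ and then take its new edge. Let $k>a$ be the distance from $u$ to $x_{\bar h}$ in $G-e_h$. Such a path exists with probability $O(q^{\ell-k}/n)$. Given $u$ and $k$, there are at most $A_{a+k+1}(u,u)$ choices of $h$. By (G4), the resulting error has row sums
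$$\lesssim q^b\sum_{a<k\le\ell}A_{a+k+1}(u,u)\,q^{\ell-k}/n\lesssim\mu q^bn^{-c}.$$
Its column sums are $O(\mu q^b)$, so it is negligible. The same holds with $u$ and $v$ interchanged.

Only the following possibilities remain, and they are mutually exclusive:

- If $I_{b'}(v,h')=1$ for some $b'<b$, or $I_{a'}(u,\bar h')=1$ for some $a'<a$, a shorter path appears. The bracket is $0$.
- If $I_b(v,h')=1$ or $I_a(u,\bar h')=1$, a new layer edge replaces $e_h$. The bracket is $\chi(\Pi)$.
- Otherwise the bracket is $\chi(\Pi-1)$.

The event $I_k(v,h')=1$ has probability $(1-\delta_k(v))q^k/n$. Hence the first sum equals
$$Z_{\ell-1}\circ\big[\Pi\chi(\Pi-1)\big]-p\Pi+\frac{q^a+q^b}n\,Z_{\ell-1}\circ\psi(\Pi),$$
up to negligible matrices and entries $O((q^a+q^b)(\varepsilon_u+\varepsilon_v)/n)$. These entries form a negligible matrix by (4). After multiplying by $P$ on both sides, the $\psi$ term is negligible by Lemma 10.

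**Step 5: the linear term.** By (8), we have replaced $\mathrm{Div}_a$ by
$$e^{-\nu}Z_{\ell-1}-Z_\ell-p(\Pi-\nu J)=-(R_\ell-e^{-\nu}R_{\ell-1})+p(A_\ell-\Pi).$$
Let $\pi$ be the permutation matrix of the pairing. Then
$$A_\ell-\Pi=\Theta_a\pi\xi_b^{\mathsf T}+\xi_a\pi\Theta_b^{\mathsf T}-\Theta_a\pi\Theta_b^{\mathsf T}.$$
The last term has norm $O(q^{\ell/2})$. Split $\Theta_a=\Theta^{\rm s}+\Theta^{\rm l}$ according to the two kinds of defective walk. Then $\Theta^{\rm s}\pi\xi_b^{\mathsf T}\le\Lambda_\ell^{\rm s}$ and $\|\Theta^{\r{l}}\pi\xi_b^{\mathsf T}P\|\lesssim q^{\ell/2}$. The middle term is symmetric. By Lemma 6,
$$p\|P(A_\ell-\Pi)P\|\lesssim e^{-\mu}q^{\ell/2}(1+\sqrt{L\mu}),$$
which completes the proof. ∎

**Lemma 12.** *There are matrices $\hat Y=\hat Y(G,h,h')$ for kept triples, with $\|\hat Y\|\lesssim q^{-K/8}$, such that for every $\Psi$,*
$$q^{-\ell/2}\operatorname{avg}_a\mathbb E\langle\mathrm{Div}_a,\Psi\rangle=\mathbb E\sideset{}{'}\sum\big\langle\hat Y,\Psi(G^{hh'})-\Psi(G)\big\rangle .$$
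*For every $G\in\mathcal G$ and every matrix $F=PF$,*
$$\sideset{}{'}\sum\big(\|\hat YF\|_F^2+\|\hat Y^{\mathsf T}F\|_F^2\big)\lesssim\sigma^cL^{-0.8}\|F\|_F^2 .$$

*Proof.* Decompose
$$Y^G_{hh'}=Q\circ\bar I_a(\cdot,h)\bar I_b(\cdot,h')^{\mathsf T}+\frac{q^b}n\operatorname{diag}I_a(\cdot,h)\,Q+\frac{q^a}nQ\operatorname{diag}I_b(\cdot,h')-\frac{q^{\ell-1}}{n^2}Q.$$
Each of the last three terms depends on $G$ and at most one of $h,h'$. Using the involution that fixes that half-edge, we may replace the term in (11) by half its value in $G$ minus half its value in $G^{hh'}$. Let $\hat Y$ be the result, averaged over layers and multiplied by $q^{-\ell/2}$. The last three terms have Frobenius norm $O(q^{\ell/2}n^{-0.2})$, so (10) bounds $\|\hat Y\|$.

**The first term.** Let $F_v$ denote the rows of $F$, and put $t_a(u,h')=\sum_vQ(u,v)\bar I_b(v,h')F_v$. The functions $I_a(u,\cdot)$ have disjoint supports as $a$ varies. Therefore
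$$\sum_h\Big\|\sum_a\bar I_a(u,h)t_a\Big\|^2\lesssim\sum_aq^a\|t_a\|^2,$$
the centering constants contributing a smaller order. By Lemma 9,
$$\sum_{u,h'}\|t_a\|^2=\operatorname{Tr}F^{\mathsf T}\big(Q^{\mathsf T}Q\circ\bar I_b\bar I_b^{\mathsf T}\big)F\lesssim nq^b\sigma^c\log^4L\,\|F\|_F^2 .$$
After normalization and averaging over layers, the contribution is $\lesssim\sigma^cL^{-0.9}\log^4L\,\|F\|_F^2$. The transpose is handled identically.

**The other terms.** We show that each contributes $O(n^{-c})\|F\|_F^2$. Let $d_*(u)$ be the distance from $u$ to the four switched vertices. The entry $Q(u,v)$ changes only if $d_*(u)+d_*(v)\le\ell$. There are $O(Lq^\ell)$ such entries, which settles the fourth term by its Frobenius norm.

The third term is symmetric to the second. The normalized difference for the second has entries at most $n^{-1+o(1)}$. Consider its block with $I_a(u,h)=1$ and $d_*(v)\le0.7L$. This block has squared Frobenius norm at most $n^{-0.8+o(1)}$. A fixed vertex indexes one of its rows or columns for an $O(n^{-0.3})$ fraction of pairs $(h,h')$. So it contributes at most $n^{-0.1+o(1)}\|F\|_F^2$, as does its transpose.

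Every other nonzero entry lies in a row $u$ where $I_a(u,h)$ changes, or where $I_a(u,h)=1$ and $d_*(u)\le\ell-0.7L$. There are $O(n^{1.9})$ such triples $(u,h,h')$:

- Changes of $I_a$ are counted by (12).
- If $e_{h'}$ is the nearby edge, there are $O(n\,q^an^{0.31})$ triples.
- If $e_h$ is the nearby edge, it lies on a closed walk at $u$ of length at most $0.82L$. By (4) and (G2), there are $O(n^{0.83})$ choices of $u$ and $O(L)$ choices of $h$ for each.

Each row has squared norm at most $n^{-1+o(1)}$. So these rows also contribute at most $n^{-0.1+o(1)}\|F\|_F^2$. ∎

### C.5 Comparing Two Graphs Through Their Union

**Lemma 13.** *To each kept switching one can assign a symmetric matrix $R^+$, the same for the switching and its reverse, such that $\Delta=q^{-\ell/2}P(R^+-R_\ell)P$ satisfies $\|\Delta\|\lesssim1$. Moreover, for every $F$,*
$$\sideset{}{'}\sum\|\Delta F\|_F^2\lesssim(1+\mu)^3\Big(L^2\mathcal T+\sum_{k\le\ell}q^{-k}\|R_k\|^2\Big)\|F\|_F^2,$$
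*where $\mathcal T=1+L^{-1}\sum_{1\le k\le3L}q^{-k}\operatorname{Tr}A_k$.*

*Proof.* We may assume $F=PF$. In this proof, $a$ and $b$ range over all nonnegative integers.

Let $h_1,\dots,h_4$ be the switched half-edges, and let $y_i$ be the vertex of the new partner of $h_i$. Let $G^+$ and $G^-$ be the union and intersection of the two graphs. The old and new edges form a 4-cycle. Let $c_{ij}\in\{1,2\}$ be the distance from $x_{h_i}$ to $x_{h_j}$ along it.

Let $N^-$ and $\xi^-$ count walks in $G^-$, and let $Z^+$ indicate distance greater than $\ell$ in $G^+$. Define
$$N^+=N_\ell^-+\sum_{i\ne j}\ \sum_{a+b+c_{ij}\le\ell}\xi^-_a(\cdot,h_i)\xi_b^-(\cdot,h_j)^{\mathsf T},\qquad R^+=Z^++pN^+ .$$
This definition is symmetric in the two graphs. Using walks in $G$, put
$$T(u,v)=\sum_i\sum_{a+b=\ell-1}\xi_a(u,h_i)N_b(y_i,v).$$
By (6), $T$ equals the double sum in $N^+$ with $\xi$ in place of $\xi^-$, restricted to $h_i,h_j$ on different old edges.

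A geodesic in $G^+$ uses at most one new edge. If it takes an old edge and then a new one, it can be rerouted around the 4-cycle to take a new edge first. Hence
$$Z^+=Z_\ell-Z_\ell\circ\mathbf 1\{T\ge1\}.$$

**Step 1: replacing $N^+-N_\ell$ by $T$.** Decompose walks at their last use of an old edge. This gives
$$N_\ell-N_\ell^-=\sum_i\sum_{a+b<\ell}\xi_a(\cdot,h_i)\xi_b^-(\cdot,\bar h_i)^{\mathsf T},\qquad \xi_a^-(\cdot,h_i)=\xi_a(\cdot,h_i)-\sum_{j,k}m_k^{ji}\,\xi_{a-k}(\cdot,h_j).$$
Here $m_k^{ji}$ counts nonempty walks of length $k-1$ in $G^-$ from $x_{\bar h_j}$ to $x_{h_i}$. Regularity and (G4) give $\sum_km_k^{ji}q^{-k/2}\le L^{-10}$.

After substitution, the terms of $N^+-N_\ell-T$ with no factor $m_k^{ji}$ cancel. What remains is a linear combination of the matrices $q^{-(a+b)/2}\xi_a(\cdot,h_i)\xi_b(\cdot,h_j)^{\mathsf T}$, with total absolute coefficient $O(L^{-9}q^{\ell/2})$. By (7) and $\|P\xi_b\|\lesssim Lq^{b/2}$, it satisfies both required bounds.

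It remains to treat $pT-Z_\ell\circ\mathbf 1\{T\ge1\}$.

**Step 2: the norm.** By (7), $p\|T\|\lesssim e^{-\mu}(1+\mu)q^{\ell/2}$. Also $\mathbf 1\{T\ge1\}\le\sum_{k\le\ell}\mathbf 1\{d_*(u)+d_*(v)=k\}$. The $k$-th summand consists of blocks on disjoint rows and columns, each of norm $O(q^{k/2})$. This proves $\|\Delta\|\lesssim1$.

**Step 3: the main part.** First replace $\mathbf 1\{T\ge1\}$ by $\sum_i\sum_{a+b=\ell-1}\xi_a(u,h_i)B_b(y_i,v)$. Writing $\bar Z=Z_\ell-pJ$ and $y=y_i$, the coefficient of $\xi_a(u,h_i)$ becomes
$$\begin{aligned}pN_b(y,v)-Z_\ell(u,v)B_b(y,v)={}&\text{const}-(1-p_b)\bar Z(u,v)-p_b\bar Z(u,v)\bar N_b(y,v)\\&+p(1-p_b)\bar N_b(y,v)+Z_\ell(u,v)R_b(y,v).\end{aligned}$$
Let $t_b(u,y)$ be the sum of this expression against $F_v$. The constant disappears because $F=PF$. By (7), the contribution to the variance is
$$\lesssim\frac{1+\mu}n\sum_{b<\ell}q^{-b}\sum_{u,y}\|t_b(u,y)\|^2 .$$
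For the four nonconstant terms, the inner sum is at most $Cn\|F\|_F^2$ times, respectively,
$$\mu_b^2\|\bar Z\|^2,\qquad q^b\log^4L,\qquad\mu_b^2L^2q^b,\qquad\|R_b\|^2 .$$
The second bound is Lemma 9. The fourth uses $\|Z_\ell^2\circ R_b^2\|\le n\|R_b\|^2$. Since $\|\bar Z\|\le\|R_\ell\|+CLq^{\ell/2}$, summing over $b$ gives the required estimate.

**Step 4: overcounting.** For each $u$, single out one shortest walk among all those counted by the $\xi_a(u,h_i)$. Let $\zeta_a(u,h_i)$ count the others. The error made in Step 3 is at most
$$\sum_i\sum_{a+b=\ell-1}\zeta_a(u,h_i)B_b(y_i,v).$$
By symmetry, consider $h_i=h$, so that $y_i=x_{h'}$.

The quantity $\|\zeta_a(\cdot,h)\|^2$ is bounded by the number of pairs consisting of a walk counted by $\xi_a(\cdot,h)$ and a different, no longer walk from the same start to a switched half-edge. Fix $h'$ and sum over $h$. Pairs whose second walk goes to $e_{h'}$ contribute $O(q^{2a})$. In the other pairs, extending the second walk through $e_h$ if necessary gives two distinct walks to $x_h$. The product formula therefore yields
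$$\sum_h\|\zeta_a(\cdot,h)\|^2\lesssim V_a:=q^{2a}+\sum_{1\le k\le2a+1}q^{a-k/2}\operatorname{Tr}A_k .$$
Also $\sum_y\big(\sum_vB_b(y,v)\|F_v\|\big)^2\lesssim q^{2b}\|F\|_F^2$. By Cauchy–Schwarz over $a$, the contribution is
$$\lesssim\frac L{nq^\ell}\sum_{a+b=\ell-1}q^{2b}V_a\|F\|_F^2\lesssim\mu L^2\mathcal T\|F\|_F^2.\qquad∎$$

### C.6 Proof of Proposition 1

**A smooth norm.** For a symmetric $n\times n$ matrix $H$, let $X=\operatorname{diag}(H,-H,L/\beta)$ and $\mathcal L=10\log(2n+1)$. Define $\omega>0$, $\varrho$ and $F$ by
$$\operatorname{Tr}e^{\mathcal LX/\omega}=e^{\mathcal L},\qquad\varrho=e^{\mathcal L(X/\omega-I)},\qquad F=(\omega\varrho)^{1/2}.$$
The trace is strictly decreasing in $\omega$, so $\omega$ is unique. The matrix $\varrho$ has trace one, and its entropy $\mathcal L(1-\operatorname{Tr}(X\varrho)/\omega)$ is at most $\log(2n+1)$. Hence
$$\|X\|\le\omega\le\|X\|/0.9,\qquad\|F\|_F^2=\omega,\qquad\operatorname{Tr}(XF^2)\ge0.9\,\omega^2.\tag{13}$$

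Move along $H+t\Delta$, where $\|\Delta\|\lesssim1$, and put $\tilde\Delta=\operatorname{diag}(\Delta,-\Delta,0)$. Differentiation gives $\dot\omega=\omega\operatorname{Tr}(\varrho\tilde\Delta)/\operatorname{Tr}(\varrho X)$. Thus $|\dot\omega|\lesssim\|\tilde\Delta\varrho^{1/2}\|_F$.

For any path of symmetric matrices $E$, we have $\|\frac d{dt}e^E\|_F\le\|\dot Ee^E\|_F$. This holds because the logarithmic mean is at most the arithmetic mean. It follows that
$$\|\dot F\|_F\lesssim(L/\omega)\|\tilde\Delta F\|_F.$$
Along the path, $\omega\ge L/\beta$ and $\omega$ changes by a bounded factor. Gronwall's inequality, applied to $\|\tilde\Delta F\|_F$, gives
$$\|F(H+\Delta)-F(H)\|_F\lesssim e^{C\beta}\frac L{\omega(H)}\|\tilde\Delta F(H)\|_F.\tag{14}$$

**The induction.** Apply this construction to $H_\ell=q^{-\ell/2}PR_\ell P$, obtaining $\omega=\omega_\ell$ and $F=F(G)$. We prove that $\|\omega_\ell\|_2\le C_*L/\beta_\ell$, where $\|\cdot\|_2$ is the $L^2$ norm on $\mathcal G$. For $\ell\le0.6L$ this follows from Section C.1. Suppose it holds at all levels below $\ell$.

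We have $\|R_k\|\le\|PR_kP\|+2\|R_k\mathbf 1\|/\sqrt n$ and $\sum_kL^2/\beta_k^2\lesssim L^{7/3}$. By Lemma 7(a,c), the parenthesis in Lemma 13 is therefore $\lesssim\omega^2+S_0$, where $\mathbb ES_0\lesssim(1+\mu)L^{2.4}$ for large $n$.

Compare both $F(G)$ and $F(G^{hh'})$ with $F(q^{-\ell/2}PR^+P)$. By the involution, the two comparisons have the same expected sum of squares. Lemma 13 and (14) give
$$\mathcal D:=\mathbb E\sideset{}{'}\sum\|F(G^{hh'})-F(G)\|_F^2\lesssim e^{C\beta}\,\mathbb E\Big[\frac{L^2}\omega(\omega^2+S_0)\Big]\lesssim e^{C\beta}L^{2.4}\,\mathbb E\omega.\tag{15}$$
We used $L^2/\omega\le\beta^2\,\mathbb E\omega$, and absorbed powers of $\beta$ and $1+\mu$ into $e^{C\beta}$. The constant in the exponent does not depend on $C_0$.

Write $F=\operatorname{diag}(F_+,F_-,f_0)$ and take $\Psi=P(F_+^2-F_-^2)P$, whose trace norm is at most $\omega$. Expand $F_\pm(G^{hh'})^2-F_\pm(G)^2$ into terms linear and quadratic in the increment of $F_\pm$. Lemma 12 and Cauchy–Schwarz give
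$$q^{-\ell/2}\big|\operatorname{avg}_a\mathbb E\langle\mathrm{Div}_a,\Psi\rangle\big|\lesssim\big(\sigma^cL^{-0.8}\,\mathcal D\,\mathbb E\omega\big)^{1/2}+q^{-K/8}\mathcal D .$$
The definitions imply $\beta e^{C\beta}\sigma^c\le L^{o(1)}$. Choose $C_0$ so that $q^{-K/8}e^{C\beta}L^{2.4}\le1$. By (15), the right side is then $\lesssim(L/\beta)\,\mathbb E\omega$.

Next consider the errors in Lemma 11. Since $\beta^3\lesssim L(1+\mu)$, we have $\|\eta_a\|_2\lesssim L/\beta$. Lemma 10 gives the deterministic bound $\omega\lesssim L+n^{1-c}q^{-\ell/2}$. With $\mathbb Ew\le n^{o(1)}$, this yields
$$\mathbb E\big[\omega\,wq^{\ell/2}n^{-1+o(1)}\big]=o(1).$$

By (13), $0.9\,\omega^2\le\langle H_\ell,\Psi\rangle+\omega L/\beta$. Insert Lemma 11, take expectations and divide by $\|\omega\|_2$. This gives
$$0.9\,\|\omega_\ell\|_2\le q^{-1/2}e^{-\nu}\|\omega_{\ell-1}\|_2+CL/\beta_\ell,$$
where $C$ does not depend on $C_*$ once $n$ is large.

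Now $q^{-1/2}/0.9<0.8$. Also $e^{-\nu}\beta_\ell/\beta_{\ell-1}\le1+o(1)$ uniformly, since $\beta_\ell/\beta_{\ell-1}$ is always at most $q$, and is at most $1+o(1)$ when $\nu$ is bounded. A sufficiently large $C_*$ closes the induction. Since $\|H_\ell\|\le\omega_\ell$, Proposition 1 follows. ∎

### C.7 Proofs of the Main Results

*Proof of Theorem 2.* With high probability, $PDP+\mathcal F=\sum_{\ell\le\ell_*}PR_\ell P$. By Proposition 1, the expected norm of this sum is
$$\lesssim\sqrt nL\sum_\ell\frac{\sqrt{\mu_\ell}}{(\log L)^{2/3}+\mu_\ell^{2/3}}\lesssim\sqrt nL(\log L)^{-1/6},$$
because $\mu_\ell$ grows geometrically. Apply Markov's inequality. ∎

**The spectrum of the filter.** The weights satisfy $n^{-1/2}q^{\ell/2}p_\ell\lesssim q^{-|\ell-L|/2}$. Fix $s_0\geq1$. By (2), the eigenvalue of $\mathcal F/(\sqrt nL)$ at $\theta$ is
$$\begin{cases}\kappa_n\operatorname{sinc}(L\theta)+o(1),&|L\theta|\le s_0,\\ \kappa_n'\operatorname{sinc}(L(\pi-\theta))+o(1),&|L(\pi-\theta)|\le s_0,\\ O(1/s_0),&\text{otherwise.}\end{cases}\tag{16}$$
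The Kesten–McKay density in $\theta$ is $2rq\sin^2\theta/[\pi(r^2-4q\cos^2\theta)]$. By (G3), uniformly for $j=O(n/L^3)$, the $j$-th nontrivial Laplacian mode has
$$L\theta_j=s_n(j/M_n)^{1/3}+o(1).\tag{17}$$
The same formula gives $L(\pi-\theta)$ for the $j$-th mode from the other end.

*Proof of Theorem 3.* The quantity $n\mathcal E_M^*$ is the sum of the $M$ largest squared singular values of $PDP$. By Theorem 2, replacing $PDP$ with $-\mathcal F$ changes $\mathcal E_M^*$ and $\mathcal E(W_M)$ by $o_{\mathbb P}(ML^2)$, uniformly in $M$.

On $[0,s_n]$, the function $\operatorname{sinc}$ decreases from $1$ to $\max\{\varsigma,|\kappa_n'|/\kappa_n\}$. By (16), every other mode has absolute value at most $\kappa_n$ times this last number, up to $o(1)$. So for $M\le M_n$, the first $M$ modes realize the $M$ largest absolute eigenvalues of $\mathcal F/(\sqrt nL)$ up to a uniform $o(1)$. These eigenvalues are bounded away from zero, which proves (i). If $M=o(n/L^3)$, they all equal $\kappa_n+o(1)$, which proves (ii).

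For (iii), pass to a subsequence along which $\kappa_n$ and $\kappa_n'$ converge. The space $W_M$ corresponds to $L\theta\in[0,t^{1/3}s_n]$.

- If this interval reaches $\pi$ in the limit, it contains modes whose filter values are arbitrarily near zero. Later lobes of $\operatorname{sinc}$ are unused.
- Otherwise it contains modes with values strictly below $\max\{\varsigma\kappa_n,|\kappa_n'|\}$. The first negative lobe and the opposite edge are both unused.

In either case, (17) lets us exchange a positive fraction of the modes for others whose normalized absolute values are larger by a fixed amount. Compactness gives a uniform $\delta$. ∎

*Proof of Corollary 4.* (i) Theorem 2, (16) and (17) give the stated extremes for $PDP$. Now write $D$ in blocks with respect to $\mathbf 1$ and $\mathbf 1^\perp$. The scalar block is at least $n-1$. By Lemma 7(a), the off-diagonal block has norm $O_{\mathbb P}(L^2\sqrt n)$. Taking a Schur complement shows that the $n-1$ lowest eigenvalues of $D$ are within $O_{\mathbb P}(L^4)$ of those of $PDP$ on $\mathbf 1^\perp$.

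(ii) Since $D\circ D=\sum_\ell(2\ell+1)Z_\ell$, the proof of Theorem 2 and the decay of the weights give
$$\Big\|-\frac1{2L}P(D\circ D)P-\mathcal F\Big\|=o_{\mathbb P}(\sqrt nL).$$
Every unit vector $z$ in the stated span thus satisfies $z^{\mathsf T}\mathcal Fz\ge(\kappa_n-o_{\mathbb P}(1))\sqrt nL$. By (16) and (17), all eigenvalues of $\mathcal F/(\sqrt nL)$ are at most $\kappa_n+o(1)$. Those outside $W_{\lceil\delta n/L^3\rceil}$ are below $\kappa_n$ by a fixed amount depending on $\delta$. The claim follows.

(iii) We have $PB_\ell P=p_\ell\bar N_\ell-PR_\ell P$, and $p_\ell$ is bounded below. By (2) and (G3), $\|\bar N_\ell\|=(1+o(1))(1+q^{-1/2})\ell q^{\ell/2}$. By Proposition 1, $\|PR_\ell P\|=o_{\mathbb P}(\ell q^{\ell/2})$. ∎
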